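\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}
\def\bL{\mathbf{L}}\def\bM{\mathbf{M}}\def\bO{\mathbf{O}}\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}\def\bR{\mathbf{R}}\def\bS{\mathbf{S}}\def\bU{\mathbf{U}}
\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\be{\mathbf{e}}
\def\br{\mathbf{r}}\def\bs{\mathbf{s}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}\def\bz{\mathbf{z}}
\def\bGa{\bm{\Gamma}}\def\bLa{\bm{\Lambda}}\def\bPsi{\bm{\Psi}}
\def\bTh{\bm{\Theta}}\def\bPi{\bm{\Pi}}
\def\cB{\mathcal{B}}\def\cG{\mathcal{G}}\def\cP{\mathcal{P}}\def\cS{\mathcal{S}}
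\def\cT{\mathcal{T}}\def\cZ{\mathcal{Z}}\def\cU{\mathcal{U}}\def\cM{\mathcal{M}}
\def\tr{\mathrm{tr}}

\begin{document}
\title{In-network Sparsity-regularized Rank Minimization:\\
Rank One Can Require Near-Quadratic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networked agents hold different rows of a partially observed matrix with $T$ columns, and wish to split it into a low-rank term and a compressed sparse term by nuclear- and $\ell_1$-norm regularized least squares. Factorization-based solvers exchange $T\times\rho$ matrices, where $\rho$ bounds the rank of the solution. This paper shows that, in the worst case, a rank bound saves almost no communication. To come within a factor $1+\varepsilon_0$ of the optimal cost, for a small absolute constant $\varepsilon_0$, two agents with private compression matrices must exchange $\Omega(T^2/\log^3T)$ bits. This holds for all randomized interactive protocols, even if the optimal low-rank term is unique and has rank one. Conversely, if the compression matrix is block diagonal across the $N$ agents, a deterministic algorithm attains the factor $1+\varepsilon$ at any rank, using one shared scale parameter and $O(\varepsilon^{-4}T^2\log^5(NT/\varepsilon))$ bits per link. This case includes the hard instances, matrix completion, and robust principal component analysis (PCA). Finally, an output in factorized form with fixed $\rho$ can require $2^{\Omega(T)}$ bits, on instances with an exponentially wide compression matrix and a rank-one, possibly non-unique, minimizer. The lower bounds use specially constructed compression matrices, and are not claimed for plain matrix completion or robust PCA.
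\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $\bY\in\mathbb{R}^{L\times T}$ is a noisy version of $\bX+\bR\bA$, where $\bX$ has low rank, $\bA\in\mathbb{R}^{F\times T}$ is sparse, and $\bR\in\mathbb{R}^{L\times F}$ is a given compression matrix. Only the entries in a set $\Omega$ are observed, and $\cP_\Omega$ zeroes the others. The standard convex estimator is
\begin{equation*}
\text{(P1)}\qquad J^\star:=\min_{\{\bX,\bA\}}J(\bX,\bA),\qquad
J(\bX,\bA):=\frac12\|\cP_\Omega(\bY-\bX-\bR\bA)\|_F^2+\lambda_*\|\bX\|_*+\lambda_1\|\bA\|_1
\end{equation*}
with $\lambda_*>0$ and $\lambda_1\ge0$. The choices $\bR=\mathbf 0$ and $\bR=\bI$ give matrix completion and robust PCA.

Mardani, Mateos, and Giannakis~\cite{MMG} asked how a network can solve (P1) with affordable communication when the rows of $\bY$ and $\bR$ are spread over its agents. Given a bound $\rho$ on the rank of the solution, they write $\bX=\bL\bQ'$ with $\rho$-column factors and pass to the problem (numbered as in~\cite{MMG})
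\begin{equation*}
\text{(P3)}\qquad\min_{\{\bL,\bQ,\bA\}}\frac12\|\cP_\Omega(\bY-\bL\bQ'-\bR\bA)\|_F^2+\frac{\lambda_*}{2}\left(\|\bL\|_F^2+\|\bQ\|_F^2\right)+\lambda_1\|\bA\|_1 .
\end{equation*}
Its optimal value is again $J^\star$, and its low-rank part couples the agents only through the $T\times\rho$ matrix $\bQ$. They prove that their iterations solve (P1), provided these converge and the limit passes a spectral test. Whether the \emph{total} communication can scale as $\rho T$ is left open.

Several results point to a positive answer. For PCA of complete data, the communication per agent is essentially proportional to $\rho T$~\cite{KVW,BWZ}. A low-rank optimum permits low-rank steps under strong convexity~\cite{AHHL}, and low storage under strict complementarity~\cite{Ding}. The closest negative results have a narrower scope. Quadratic lower bounds hold for deterministic protocols that count large eigenvalues, where randomization restores a nearly linear cost~\cite{ZWJ}, and for one-pass streaming PCA~\cite{PX}. A rank bound does not exclude spurious second-order stationary points of factorized problems~\cite{OPY,MZ}, but this concerns local search. Finding low-rank completions is conditionally hard~\cite{HMRW}, but this concerns computation.

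This paper answers the question in the negative, for all protocols and without complexity assumptions. Theorem~\ref{th:lower} shows that two agents need $\Omega(T^2/\log^3T)$ bits to solve (P1) to a small constant relative accuracy, even when the optimal $\bX$ is unique and has rank one. Theorem~\ref{th:upper} gives an algorithm that matches this bound up to logarithmic factors, at any rank, whenever $\bR$ is block diagonal across agents. The hard instances have this form, so the complexity of the block-diagonal problem is determined for every $\rho\ge1$. Theorem~\ref{th:fact} shows that (P3) can be exponentially more expensive than (P1) when $F$ is exponential in $T$, although (P1) has a rank-one minimizer. In both lower bounds $\bR$ is specially constructed, and each agent knows only its own block.

The main obstacle is that a nearly optimal point may be far from the minimizer, and may have full rank. Hiding the minimizer is therefore not enough. The proof establishes a dichotomy: a nearly optimal point either reveals the common element of two private sets, or it has nearly full rank and correlates with secret rotations. Both alternatives are expensive. The dichotomy rests on a nuclear-norm counterpart of the restricted isometry property (Lemma~\ref{lem:key}).

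Section~\ref{sec:model} states the problem, Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conc} concludes, and the longer proofs are in the Appendix.

\noindent\emph{Notation}: Bold letters denote matrices and vectors, $(\cdot)'$ is transposition, and $\be_i$ is a coordinate vector. The singular values of $\bM$ are $\sigma_1(\bM)\ge\sigma_2(\bM)\ge\cdots$, padded with zeros, and $\|\bM\|_{(\kappa)}$ is the sum of the first $\kappa$. The spectral (or Euclidean), Frobenius, nuclear, and entrywise $\ell_1$-norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_1$. The submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $[\bM]_{\mathcal I,\mathcal J}$. The constants $c,c_0,c_1,\ldots$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are positive and absolute.

\section{Preliminaries and Problem Statement}\label{sec:model}

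Agent $n\in\{1,\ldots,N\}$ knows its rows $\bR_n$ of $\bR$ and the observed entries of its rows $\bY_n$ of $\bY$. Three assumptions will be referred to, of which the first two come from~\cite{MMG}.

\noindent\textbf{(a1)} \emph{The communication graph is connected.}

\noindent\textbf{(a2)} \emph{Problem (P1) has a minimizer $\{\hat\bX,\hat\bA\}$ with $\mathrm{rank}(\hat\bX)\le\rho$, for a known $\rho$.}

\noindent\textbf{(a3)} \emph{Every column of $\bR$ is supported on the rows of a single agent.}

Under (a3), $\bR$ is block diagonal. From now on $\bR_n$ denotes its $n$-th diagonal block, and $\bA_n$ the matching rows of $\bA$. Agent $n$ must output $\{\bX_n,\bA_n\}$. The joint output is \emph{$\varepsilon$-accurate} if
\begin{equation*}
J(\bX,\bA)\le(1+\varepsilon)J^\star .
\end{equation*}
Lower bounds refer to the standard two-party model~\cite{KN}, with shared randomness, unlimited rounds, and unlimited local computation. The cost of a protocol is the worst-case number of bits exchanged. In a larger network the same bounds apply across any cut, by placing all data at two agents on opposite sides.

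\begin{remark}[Complete data without a sparse term]\label{rem:pca}
If $\bR=\mathbf 0$ and no entry is missing, (a2) does reduce communication, by the truncation argument of~\cite{FSS}. Scale to $\lambda_*=1$, so that $J^\star=\frac12\|\bY\|_F^2-\frac12\sum_{i\le\rho}(\sigma_i(\bY)-1)_+^2$. Each agent truncates $\bY_n$ to rank $r=\rho+\lceil\rho/\varepsilon\rceil$ and shares the retained singular values and right singular vectors. The agents then solve (P1) for the truncated data. Since $x\mapsto(\sqrt x-1)_+^2$ is $1$-Lipschitz, the excess cost is at most
\begin{equation*}
\frac\rho2\sum_n\sigma_{r+1}^2(\bY_n)\le\frac{\rho}{2(r-\rho)}\|\bY-\hat\bX\|_F^2\le\varepsilon J^\star .
\end{equation*}
Thus one message of $O(\rho T/\varepsilon)$ numbers per agent suffices.
\end{remark}

The proofs use the following published results.

\noindent\textbf{(f1)} \cite{KS,Razborov} Two parties hold subsets of a $K$-element set that share at most one element. Deciding whether they intersect, with error probability at most $1/3$, takes $\Omega(K)$ bits.

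\noindent\textbf{(f2)} \cite[Thm.~5.17]{Meckes} If $\bO_1,\ldots,\bO_h$ are independent and Haar distributed on $SO(m)$, and $\varphi(\bO_1,\ldots,\bO_h)$ is $\alpha$-Lipschitz in the joint Frobenius norm, then $\Pr(\varphi\ge\mathbb E\varphi+x)\le\exp(-(m-2)x^2/(24\alpha^2))$.

\noindent\textbf{(f3)} (Hanson--Wright~\cite{RV}) If $\bv$ has independent uniform $\pm1$ entries, then $\Pr(|\bv'\bM\bv-\tr\,\bM|\ge x)\le2\exp(-c\min\{x^2/\|\bM\|_F^2,\,x/\|\bM\|\})$.

\noindent\textbf{(f4)} \cite{GS} For every $\bM$ and $j\ge1$ there are at most $2j$ columns of $\bM$ such that projecting $\bM$ on their span leaves a squared Frobenius error of at most $2\sum_{i>j}\sigma_i^2(\bM)$.

\section{Limits on In-Network Operation}\label{sec:lower}

The main result follows. Its proof is assembled in Appendix C from the lemmas of this section.

\begin{theorem}\label{th:lower}
There is an absolute constant $\varepsilon_0>0$ with the following property. Consider the two-agent instances of (P1) with $L\le4T$ and $F\le T^3$ for which (a3) holds, $\hat\bX$ is unique and has rank one, and some optimal $\hat\bA$ has at most two nonzero entries per column. Any protocol that is $\varepsilon_0$-accurate with probability at least $2/3$ on each such instance exchanges $\Omega(T^2/\log^3T)$ bits.
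\end{theorem}

In particular, a scheme that sends $O(\rho T\log T)$ bits per iteration needs $\Omega(T/(\rho\log^4T))$ iterations, however its messages are formed.

\subsection{A family of hard instances}\label{ssec:inst}

Fix a large integer $m$, and let $h:=\lceil\log_{3/2}m\rceil$. A \emph{label} is a pair $\tau=(i,j)\in\{1,\ldots,m\}^2$, so there are $K=m^2$ labels. Agent $n\in\{1,2\}$ has a private set $\cS_n$ of labels. Both agents know independent uniform vectors $\bb_\tau\in\{\pm1\}^m$.

Agent 1 also draws secret independent Haar matrices $\bO_1,\ldots,\bO_h\in SO(m)$. It encodes each $\bb_\tau$ by successive sign quantization, a variant of the iteration for Kashin representations in~\cite{LV}. Starting from $\br_{\tau,0}:=\bb_\tau$, and with $\mathrm{sign}(0):=1$, it computes
\begin{equation}\label{eq:quant}
\bs_{\tau,\ell}:=\mathrm{sign}(\bO_\ell'\br_{\tau,\ell-1}),\qquad
\br_{\tau,\ell}:=\br_{\tau,\ell-1}-(2/3)^\ell\bO_\ell\bs_{\tau,\ell},\qquad \ell=1,\ldots,h .
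\end{equation}
Let $\bz_\tau\in\mathbb{R}^{hm}$ stack the vectors $(2/3)^{\ell/2}\bs_{\tau,\ell}$, and let $\bPsi\in\mathbb{R}^{m\times hm}$ have the blocks $(2/3)^{\ell/2}\bO_\ell$. Then $\|\bPsi\|^2\le2$ and $\bb_\tau-\bPsi\bz_\tau=\br_{\tau,h}$. Define
\begin{equation*}
\bw_\tau:=[1,\ \be_i',\ \be_j',\ \bb_\tau',\ \bz_\tau']'\in\mathbb{R}^T,\qquad T=1+(3+h)m .
\end{equation*}
Let $\cB$ and $\cZ$ index the last two blocks. Put $\omega_t:=(2/3)^{\ell/2}$ on the $\ell$-th part of $\cZ$, and $\omega_t:=1$ outside $\cZ$. Then $|w_{\tau,t}|\le\omega_t\le1$, the first inequality is an equality on $\cB\cup\cZ$, and $\sum_t\omega_t\le8m$.

Agent $n$ observes the entries of its rows in the columns $\cT_n$, where $\cT_1:=\{1,\ldots,T\}$ and $\cT_2:=\cT_1\setminus\cZ$. Let $d_t:=1/2$ on $\cT_2$ and $d_t:=1$ on $\cZ$. Let $\bG_n$ have the rows $\sqrt{d_t}\,\be_t'$, $t\in\cT_n$. With $\bLa:=8\,\mathrm{diag}(\omega_1,\ldots,\omega_T)$ and $\lambda_*=\lambda_1=\lambda:=1/T$, set
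\begin{equation*}
\bGa_n:=\begin{bmatrix}\bG_n\\ \mathbf 0\end{bmatrix},\qquad
\bY_n^0:=\begin{bmatrix}\bG_n\bLa\\ \bG_n\bLa\end{bmatrix},\qquad
\bY_n:=\bY_n^0+\lambda\bGa_n .
\end{equation*}
The stacked matrix $\bGa$ satisfies $\bGa'\bGa=\bI$. Matrix $\bR_n$ has one column for each $(s,\tau)\in\cT_n\times\cS_n$, namely
\begin{equation}\label{eq:R}
\frac1{\gamma_{s,\tau}}\begin{bmatrix}\bG_n(\bLa\be_s-w_{\tau,s}\bw_\tau)\\ \bG_n\bLa\be_s\end{bmatrix},\qquad
\gamma_{s,\tau}:=d_s(8\omega_s-w_{\tau,s}^2)\ge\tfrac72\omega_s .
\end{equation}
The data of agent 2 do not depend on the secret rotations.

\subsection{Structure of nearly optimal points}

Write $a^n_{(s,\tau),t}$ for the entries of $\bA_n$. Agent $n$ can compute the weights $\theta^n_{\tau,t}$ and the $T\times T$ matrix $\bW_n$ defined by
\begin{equation}\label{eq:theta}
\theta^n_{\tau,t}:=\sum_{s\in\cT_n}\frac{w_{\tau,s}}{\gamma_{s,\tau}}\,a^n_{(s,\tau),t},\qquad
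\bW_n\be_t:=\sum_{\tau\in\cS_n}\theta^n_{\tau,t}\bw_\tau .
\end{equation}
The first lemma shows that near optimality forces $\bW_1$ and $\bW_2$ to approximate one positive semidefinite matrix. Both lemmas below are proved in Appendix A.

\begin{lemma}\label{lem:struct}
Let $\cS_1\cap\cS_2=\{\tau^\star\}$ and $J_0:=\tr\,\bLa+1/2\le65m$. Then $J^\star=\lambda J_0$, which is attained by $\bX=\bGa\bw_{\tau^\star}\bw_{\tau^\star}'$ and an $\bA$ with at most two nonzero entries per column. If $J(\bX,\bA)\le\lambda(J_0+g)$, then $\bW:=(\bX'\bX)^{1/2}$ and $\Delta:=\sqrt{2g(J_0+g)}+\sqrt{2g}$ satisfy
\begin{equation}\label{eq:struct}
\|\bX-\bGa\bW\|_*\le\Delta,\qquad
\|[\bW_n-\bW]_{\cT_n,\cT_n}\|_*\le2\Delta,\qquad
\sum_{t\in\cB\cup\cZ}|[\bW]_{t,t}-\omega_t^2|\le3\Delta .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:unique}
If $\cS_1\cap\cS_2=\{\tau^\star\}$, every minimizer of (P1) has $\hat\bX=\bGa\bw_{\tau^\star}\bw_{\tau^\star}'$.
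\end{lemma}

The next lemma is the core of the argument. It says that two matrices built from disjoint sets of labels can be close in nuclear norm only if their leading singular values are small. It is proved in Appendix B.

\begin{lemma}\label{lem:key}
There is a constant $c_0$ for which the following holds. Take $K\ge2$ independent uniform vectors $\bb_\tau\in\{\pm1\}^m$ and two fixed disjoint sets of labels, and suppose that $\kappa:=\lfloor c_0m/\log K\rfloor\ge1$. Consider all pairs $\bP_1,\bP_2$ of equal size, with at most $m$ columns and $\|\bP_n\|_*\le2m$, such that each column of $\bP_n$ is a combination of the vectors in the $n$-th set with coefficients of $\ell_1$-norm at most $40$. With probability $1-O(e^{-cm})$, all such pairs satisfy
\begin{equation}\label{eq:key}
\|\bP_1\|_{(\kappa)}\le12\|\bP_1-\bP_2\|_*+m/10 .
\end{equation}
\end{lemma}

\subsection{A dichotomy}

Set $\delta:=10^{-4}$ and $\varepsilon_0:=10^{-13}$; these constants have not been optimized. For an $\varepsilon_0$-accurate output, Lemma~\ref{lem:struct} applies with $g=\varepsilon_0J_0$. Since $|w_{\tau,s}|/\gamma_{s,\tau}\le2/7$, one obtains
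\begin{equation}\label{eq:sizes}
\Delta\le\delta m,\qquad \|\bW\|_*+\|\bA\|_1\le66m,\qquad \sum_{n,\tau,t}|\theta^n_{\tau,t}|\le19m .
\end{equation}
Call $t\in\cB$ \emph{light} for agent $n$ if $\sum_\tau|\theta^n_{\tau,t}|\le40$. The \emph{shortlist} of agent $n$ consists of those $\tau\in\cS_n$ for which the sum of $(\theta^n_{\tau,t})^2$ over its light $t$ is at least $\delta^2m$. Whatever the output, a shortlist has at most $1600/\delta^2$ labels.

\begin{lemma}\label{lem:dich}
Let $\cS_1\cap\cS_2=\{\tau^\star\}$, and let the event of Lemma~\ref{lem:key} hold for the sets $\cS_n\setminus\{\tau^\star\}$. For every $\varepsilon_0$-accurate output, either $\tau^\star$ is on a shortlist, or
\begin{equation}\label{eq:tail}
\sum_{i>\kappa}\sigma_i([\bW]_{\cB,\cB})\ge m/3 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\cG\subseteq\cB$ collect the columns that are light for both agents. By \eqref{eq:sizes}, $|\cG|\ge m/2$. Obtain $\bP_n$ from $[\bW_n]_{\cB,\cG}$ by dropping the term $\tau=\tau^\star$ in \eqref{eq:theta}. If $\tau^\star$ is on neither shortlist, the dropped rank-one matrix has norm below $\delta m$. Then \eqref{eq:struct} gives $\|\bP_n-[\bW]_{\cB,\cG}\|_*\le3\delta m$. Hence $\|\bP_1-\bP_2\|_*\le6\delta m$ and $\|\bP_n\|_*\le\tr[\bW]_{\cB,\cB}+3\delta m\le2m$. Lemma~\ref{lem:key} now yields $\|[\bW]_{\cB,\cG}\|_{(\kappa)}\le m/10+75\delta m$. On the other hand,
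\begin{equation*}
\|[\bW]_{\cB,\cG}\|_*\ge\sum_{t\in\cG}[\bW]_{t,t}\ge m/2-3\delta m .
\end{equation*}
The difference exceeds $m/3$, and adding columns cannot decrease singular values.
\end{IEEEproof}

The first alternative solves set disjointness. Under the second, the entries that agent 2 imputes in the columns $\cZ$ correlate with $\bPsi$ in many directions, and this takes $\Omega(m\kappa)$ bits.

\subsection{The price of a factorized output}

An output of rank at most $\kappa$ cannot satisfy \eqref{eq:tail}. The rotations are then unnecessary, and the number of labels can be much larger. This leads to the next result, also proved in Appendix C.

\begin{theorem}\label{th:fact}
Let $T$ be large, $K\ge T$, and $1\le\rho\le c_0T/\log K$. Consider the two-agent instances with no missing entries, $L=4T$, and $F\le2KT$, for which (a3) holds and (P1) has a rank-one minimizer, not necessarily unique. Any protocol that on each of them returns, with probability at least $2/3$, an $\varepsilon_0$-accurate output with $\mathrm{rank}(\bX)\le\rho$ exchanges $\Omega(K)$ bits.
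\end{theorem}

\begin{remark}[Equal optimal values, unequal costs]
A point within a factor $1+\varepsilon_0$ of the optimum of (P3) yields such an output. For fixed $\rho$, Theorem~\ref{th:fact} permits $K=2^{\Omega(T)}$. On the same instances, the algorithm of the next section solves (P1) to the same accuracy with $O(T^2\log^5T)$ bits.
\end{remark}

\section{Distributed Algorithm with Matching Cost}\label{sec:alg}

Assume (a1) and (a3). In this section and in Appendix D, all costs (including $J^\star$) are divided by $\lambda_*$. Problem (P1) then amounts to minimizing $\sum_nf_n(\bX_n)+\|\bX\|_*$, where
\begin{equation*}
f_n(\bX_n):=\frac1{\lambda_*}\min_{\bA_n}\left\{\frac12\|\cP_{\Omega_n}(\bY_n-\bX_n-\bR_n\bA_n)\|_F^2+\lambda_1\|\bA_n\|_1\right\}
\end{equation*}
is convex and nonnegative, and $\Omega_n$ is the part of $\Omega$ in the rows of agent $n$. The local values $J_n:=\min_{\bX_n}\{f_n(\bX_n)+\|\bX_n\|_*\}$ satisfy $\max_nJ_n\le J^\star\le\sum_nJ_n$. If they all vanish, the local minimizers solve (P1). Otherwise the agents agree on the single integer $\lceil\log_2\max_nJ_n\rceil$, and $\bar J$ denotes the corresponding power of two.

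The agents will circulate a $T\times T$ matrix $\bS$, which determines a weight $\bW\succ\mathbf 0$. On its turn, agent $n$ solves the convex problem
\begin{equation}\label{eq:local}
\min_{\{\bX_n,\bZ_n\}}\ f_n(\bX_n)+\|\bX_n-\bZ_n\|_*+\frac12\tr(\bZ_n\bW^{-1}\bZ_n').
\end{equation}
The last term comes from the usual variational form of the nuclear norm~\cite{AEP}. The middle term caps the spectral norm of the agent's dual variable at one, whatever the scale of its data. Number the agents in depth-first order along a spanning tree, so that one sweep through them crosses each tree link twice. The resulting scheme is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Sweeping solver for (P1) under (a3)}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} $\varepsilon$, $\bar J$; set $\nu=\log(NT/\varepsilon)$, $\eta=(\varepsilon/\nu)^3$, $k_{\max}=\lceil(\nu/\varepsilon)^4\rceil$
\STATE \textbf{initialize} $\bS=\mathbf 0_{T\times T}$
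\FOR{$k=1,\ldots,k_{\max}$}
\FOR{$n=1,\ldots,N$}
\STATE \textbf{[S1]} Receive $\bS$ and form $\bW=(\bar J/T)\exp(\eta\bS-\eta(k-1)\bI)$
\STATE \textbf{[S2]} Solve \eqref{eq:local}, record $\bX_n$ and an $\bA_n$ attaining $f_n(\bX_n)$, and set $\bD_n=\bZ_n\bW^{-1}$
\STATE \textbf{[S3]} Round the entries of $\bD_n'\bD_n+\frac{\varepsilon}{2N}\bI$ to the nearest multiples of $\frac{\varepsilon}{NT}$, obtaining a symmetric $\bH_n$
\STATE \textbf{[S4]} Pass $\bS\leftarrow\bS+\bH_n$ to the next agent
\ENDFOR
\ENDFOR
\RETURN the average of $\{\bX_n,\bA_n\}$ over the sweeps, at each agent $n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Assume (a1) and (a3), let $0<\varepsilon\le1/10$, and let the agents share $\bar J$. Then Algorithm~\ref{alg} returns an $O(\varepsilon)$-accurate point, and sends $O(\varepsilon^{-4}T^2\log^5(NT/\varepsilon))$ bits over each link.
\end{theorem}

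The proof is in Appendix D. The bound does not depend on $L$, $F$, $\Omega$, the tuning parameters, or the rank. In particular, it covers matrix completion and robust PCA with arbitrary sampling patterns.

\begin{remark}[Origin of the iteration]
The update is a matrix exponentiated-gradient step~\cite{TRW,AK}, applied one agent at a time as in the packing method of Garg and K\"onemann~\cite{GK}. Their analysis uses the fact that scalar weights only grow within a sweep. The matrix exponential is not operator monotone, so Appendix D replaces this fact with a dyadic estimate of Rademacher--Menshov type. This keeps the number of sweeps polylogarithmic in $N$.
\end{remark}

\section{Concluding Summary}\label{sec:conc}

For two agents, block-diagonal $\bR$, and a small constant relative accuracy, the communication complexity of (P1) is $T^2$ up to logarithmic factors and one shared scale parameter. This holds for every rank bound $\rho\ge1$. Insisting on the factorized form (P3) can raise the cost exponentially when $F$ is exponential in $T$. Guarantees of order $\rho T$ must therefore use more than the rank of the solution, for instance conditions on $\bR$ and $\Omega$. The lower bounds do not settle whether order $\rho T$ is attainable for $\bR=\mathbf 0$ or $\bR=\bI$ with arbitrary $\Omega$. The upper bound does not cover flows shared by several agents.

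\section*{Appendix}

\noindent\emph{\textbf{A. Proofs of Lemmas \ref{lem:struct} and \ref{lem:unique}.}}
By \eqref{eq:R}, the entry of $\bR_n'\bGa_n$ in row $(s,\tau)$ and column $t$ equals $1$ if $t=s$. Otherwise its magnitude is at most $\omega_s\omega_t/\gamma_{s,\tau}\le2/7$. Put $\bE:=\cP_\Omega(\bY^0-\bX-\bR\bA)$. Since $\cP_\Omega(\bGa)=\bGa$, $\langle\bGa,\bY^0\rangle=\tr\,\bLa$, and $\|\bGa\|_F^2=T$, expanding the square gives
\begin{equation}\label{eq:gap}
\frac{J(\bX,\bA)}\lambda=J_0+\frac{\|\bE\|_F^2}{2\lambda}+\big(\|\bX\|_*-\langle\bGa,\bX\rangle\big)+\big(\|\bA\|_1-\langle\bR'\bGa,\bA\rangle\big).
\end{equation}
The last three terms are nonnegative. Let $\bM_n$ be the $T\times T$ matrix with entries $\sum_\tau a^n_{(s,\tau),t}/\gamma_{s,\tau}$ in the rows $s\in\cT_n$, and zeros elsewhere. Then
\begin{equation}\label{eq:fit}
\bY_n^0-\bR_n\bA_n=\begin{bmatrix}\bG_n(\bLa(\bI-\bM_n)+\bW_n)\\ \bG_n\bLa(\bI-\bM_n)\end{bmatrix}.
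\end{equation}
Write $\bw:=\bw_{\tau^\star}$. Take $\bX=\bGa\bw\bw'$ and $a^n_{(t,\tau^\star),t}=\gamma_{t,\tau^\star}$ for $t\in\cT_n$, with all other entries zero. The three terms vanish, which proves the first assertion of Lemma~\ref{lem:struct}.

Suppose now that they sum to at most $g$. With the SVD $\bX=\sum_i\sigma_i\bu_i\bv_i'$, the Cauchy--Schwarz inequality gives\begin{equation*}
\|\bX-\bGa\bW\|_*\le\sum_i\sigma_i\|\bu_i-\bGa\bv_i\|\le\Big(\|\bX\|_*\sum_i2\sigma_i(1-\bu_i'\bGa\bv_i)\Big)^{1/2}\le\sqrt{2g(J_0+g)} .
\end{equation*}
Moreover, $\|\bE\|_*\le\sqrt T\|\bE\|_F\le\sqrt{2g}$. Thus, on the columns $\cT_n$, the matrix \eqref{eq:fit} is within $\Delta$ of $\bGa_n\bW$ in nuclear norm. Its lower block, and the difference of its two blocks, yield respectively
\begin{equation}\label{eq:M}
\|[\bLa(\bI-\bM_n)]_{\cT_n,\cT_n}\|_*\le\sqrt2\Delta,\qquad
\|[\bW_n-\bW]_{\cT_n,\cT_n}\|_*\le2\Delta .
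\end{equation}
For $t\in\cB\cup\cZ$, the entry $[\bW_1]_{t,t}$ differs from $\omega_t^2[\bM_1]_{t,t}$ by at most $\frac27\sum_{s\ne t,\tau}|a^1_{(s,\tau),t}|$. By the last term of \eqref{eq:gap}, these differences sum to at most $2g/5\le2\Delta/5$. The $\ell_1$-norm of the diagonal of a matrix is at most its nuclear norm. Hence \eqref{eq:M} bounds the sum in \eqref{eq:struct} by $(2+\sqrt2/8+2/5)\Delta\le3\Delta$. This proves Lemma~\ref{lem:struct}.

For Lemma~\ref{lem:unique}, take $g=0$. Then $\bX=\bGa\bW$, the entries $a^n_{(s,\tau),t}$ are nonnegative and vanish for $s\ne t$, and $[\bM_n]_{t,t}=1$ on $\cT_n$. Consequently, $\bW\be_t$ is a convex combination of $\{w_{\tau,t}\bw_\tau\}_{\tau\in\cS_1}$. For $t\in\cT_2$, its entries in $\cT_2$ admit such a representation over $\cS_2$ as well.

Let $\tau^\star=(i^\star,j^\star)$, and let $t_i$ be the $i$-th coordinate of the first label block. In either representation of $\bW\be_{t_i}$, the coefficient of $\bw_{(i,j)}$ equals the $j$-th entry of the second label block of this column. It can thus be nonzero only if $(i,j)\in\cS_1\cap\cS_2$. So $\bW\be_{t_i}=\mathbf 0$ for $i\ne i^\star$, and $\bW\be_{t_{i^\star}}=p\bw$ for some $p$. The first column of $\bW$ is a convex combination of vectors $\bw_\tau$, so its entries $t_1,\ldots,t_m$ sum to one. By symmetry of $\bW$, this gives $p=1$.

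A Schur complement now shows that $\bW-\bw\bw'\succeq\mathbf 0$. The diagonal of this matrix vanishes on the first label block, and by the same argument on the second. It also vanishes on the remaining coordinates, where $w_{\tau,t}^2$ does not depend on $\tau$. Therefore $\bW=\bw\bw'$.\hfill$\blacksquare$

\medskip
\noindent\emph{\textbf{B. Proof of Lemma \ref{lem:key}.}}
Let $\bV\in\{\pm1\}^{m\times K}$ have the columns $\bb_\tau$, and let $\bD$ be the coordinate projector on the first set of labels. Fix the integer $M:=7680^2$. Put $q:=\lfloor c_1m/\log K\rfloor$, where $c_1$ will be small relative to $1/M$, and $c_0$ small relative to $c_1$. Then $1\le\kappa\le q$ and $\kappa/q\le2c_0/c_1$. Let $\cM$ be the set of averages of $q$ vectors, possibly repeated, from $\{\mathbf 0\}\cup\{\pm80\be_\tau\}_\tau$. Its size is at most $(2K+1)^q\le e^{3c_1m}$.

\emph{Step 1: a uniform event.} With probability $1-O(e^{-cm})$, the following holds for all $1\le r\le\kappa$. Every subspace $\cU$ spanned by $2Mr$ elements of $\cM$ contains a subspace, of codimension less than $r$ in $\cU$, on which
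\begin{equation}\label{eq:event}
\|\bV\bD\ba\|\le3\|\bV\ba\| .
\end{equation}
To see this, fix $\cU$ with orthonormal basis $\bQ$, and let $\bH:=\bQ'(\bD\bV'\bV\bD-9\bV'\bV)\bQ/m$. Then $\mathbb E\bH\preceq-8\bI$. If the property fails for $\cU$, then $\bH$ has at least $r$ positive eigenvalues. The bilinear form $\tr(\bB_1'(\bH-\mathbb E\bH)\bB_2)$ then reaches $8r$ on the spectral-norm unit ball of $\dim(\cU)\times r$ matrices. It therefore reaches $4r$ on a pair from a $1/4$-net of this ball, which can be taken of size at most $9^{2Mr^2}$.

For a fixed pair, the form is a centered quadratic form in the entries of $\bV$. Its matrix has spectral norm at most $10/m$ and squared Frobenius norm at most $100r/m$. By (f3), it reaches $4r$ with probability at most $2e^{-c_2mr}$. The union bound over subspaces and pairs is $2\exp(6c_1Mmr+4Mr^2\log9-c_2mr)$. This is at most $2e^{-c_2mr/2}$ for small $c_1$, since $r\le2c_1m$. Summing over $r$ proves the claim. The rest of the proof is deterministic.

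\emph{Step 2: reduction to few columns.} Put $\bU:=\left[\begin{smallmatrix}\bV\bD\\ \bV\end{smallmatrix}\right]$ and $\bZ:=\left[\begin{smallmatrix}\bP_1\\ \bP_1-\bP_2\end{smallmatrix}\right]$, so that $\|\bZ\|_*\le6m$. Since the two sets are disjoint, each column of $\bZ$ equals $\bU\ba$ for some $\ba$ with $\|\ba\|_1\le80$. As in Maurey's method~\cite{Pisier}, average $q$ independent draws from $\{\mathbf 0\}\cup\{\pm80\be_\tau\}_\tau$ with mean $\ba$. A variance computation gives an $\tilde\ba\in\cM$ with $\|\bU(\ba-\tilde\ba)\|^2\le2\cdot80^2m/q$. Replacing each $\ba$ by $\tilde\ba$ changes $\bZ$ by at most $\zeta:=114m/\sqrt q$ in Frobenius norm.

Let $\beta_j^2:=\sum_{i>j}\sigma_i^2(\bZ)$. For $r\le\kappa$, apply (f4) with $j=Mr$ to the modified matrix. This gives
\begin{equation*}
\bZ=\bU\bC+\bE,\qquad\|\bE\|_F\le\sqrt2(\beta_{Mr}+\zeta)+\zeta\le2\beta_{Mr}+3\zeta
\end{equation*}
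where the columns of $\bC$ lie in a subspace $\cU$ of the kind in Step 1.

\emph{Step 3: summation over scales.} By \eqref{eq:event} and the min-max principle, $\sigma_{3r-2}(\bV\bD\bC)\le3\sigma_{2r-1}(\bV\bC)$. Two applications of Weyl's inequality, together with $\sigma_r(\bE)\le\|\bE\|_F/\sqrt r$, give
\begin{equation}\label{eq:sv}
\sigma_{4r-3}(\bP_1)\le3\sigma_r(\bP_1-\bP_2)+4(2\beta_{Mr}+3\zeta)/\sqrt r .
\end{equation}
Next, $\sum_{r\ge1}\beta_{Mr}/\sqrt r\le2\|\bZ\|_*/\sqrt M$. Indeed, the left side is sublinear in the ordered singular values and the right side is linear. It thus suffices to check a sequence of $j$ ones followed by zeros, for which the left side is at most $\sum_{r<j/M}\sqrt{j/r}\le2j/\sqrt M$. Summing \eqref{eq:sv} over $r\le\kappa$ yields
\begin{equation*}
\|\bP_1\|_{(\kappa)}\le4\sum_{r\le\kappa}\sigma_{4r-3}(\bP_1)\le12\|\bP_1-\bP_2\|_*+\frac{384m}{\sqrt M}+96\zeta\sqrt\kappa .
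\end{equation*}
The second term equals $m/20$, and the third is at most $m/20$ when $c_0/c_1$ is small.\hfill$\blacksquare$

\medskip
\noindent\emph{\textbf{C. Proofs of Theorems \ref{th:lower} and \ref{th:fact}.}}
For Theorem~\ref{th:lower}, take the largest $m$ for which the instance of Section~\ref{ssec:inst} has at most $T$ columns, so that $m=\Theta(T/\log T)$. Leave any remaining columns unobserved. They vanish in every optimal $\bX$, and deleting them from an output does not increase its cost, so they can be ignored.

Consider a protocol of cost $B$, and fix sets with $\cS_1\cap\cS_2=\{\tau^\star\}$. By Lemmas~\ref{lem:struct} and~\ref{lem:unique}, the instance is admissible for every realization of $\{\bb_\tau\}$ and $\{\bO_\ell\}$.

\emph{Step 1: the quantization is accurate.} For fixed $\br$, the mean of $\|\bO_\ell'\br\|_1$ is at least $\sqrt{2m/\pi}\|\br\|$. Since $\bO_\ell$ is independent of $\br_{\tau,\ell-1}$, fact (f2) gives $\|\bO_\ell'\br_{\tau,\ell-1}\|_1\ge\frac34\sqrt m\|\br_{\tau,\ell-1}\|$ for all $\tau$ and $\ell$, with probability $1-o(1)$. If $\|\br_{\tau,\ell-1}\|=x(2/3)^{\ell-1}\sqrt m$ with $x\in[0,1]$, then \eqref{eq:quant} implies
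\begin{equation*}
\|\br_{\tau,\ell}\|^2\le(2/3)^{2\ell-2}m\,(x^2-x+4/9)\le(2/3)^{2\ell}m .
\end{equation*}
By induction, with probability $1-o(1)$,
\begin{equation}\label{eq:code}
\|\bb_\tau-\bPsi\bz_\tau\|\le m^{-1/2}\quad\text{for all }\tau .
\end{equation}

\emph{Step 2: a high-rank output correlates with the secret.} Suppose that the output is $\varepsilon_0$-accurate, and that \eqref{eq:tail} and \eqref{eq:code} hold. Take the rows $\cB$ in the upper block of $\sqrt2\,\bX_2$. Let $\bP$ consist of their columns $\cB$, and $\bB'$ of their columns $\cZ$. By \eqref{eq:struct}, $\bP$ and $\bB$ are within $\sqrt2\delta m$ of $[\bW]_{\cB,\cB}$ and $[\bW]_{\cZ,\cB}$ in nuclear norm. In particular $\|\bB\|_*\le67m$. By \eqref{eq:sizes} and \eqref{eq:code}, $\|[\bW_1]_{\cB,\cB}-\bPsi[\bW_1]_{\cZ,\cB}\|_*\le19\sqrt m$. Since $\|[\bI,-\bPsi]\|\le\sqrt3$, for large $m$
\begin{equation*}
\|\bP-\bPsi\bB\|_*\le19\sqrt m+(2\sqrt3+\sqrt2+2)\delta m\le8\delta m .
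\end{equation*}
Let $\bPi$ project on the orthogonal complement of the $\kappa$ leading right singular vectors of $\bB$. Then $\|\bB\bPi\|_F^2\le\|\bB\|_*^2/\kappa$, while \eqref{eq:tail} gives $\|\bP\bPi\|_*\ge m/3-2\delta m$. Choose an orthogonal $\bU$ with $\langle\bU,\bP\bPi\rangle=\|\bP\bPi\|_*$. The matrix $\bH:=\bU\bPi\bB'$ depends on $\bX_2$ alone, and satisfies
\begin{equation}\label{eq:corr}
\langle\bH,\bPsi\rangle=\langle\bU,\bPsi\bB\bPi\rangle\ge m/4,\qquad\|\bH\|_F^2\le(67m)^2/\kappa .
\end{equation}

\emph{Step 3: such correlation is expensive.} For fixed $\bH$, the function $\langle\bH,\bPsi\rangle$ of the rotations has mean zero and is $\|\bH\|_F$-Lipschitz. By (f2), \eqref{eq:corr} holds with probability at most $2^{-c_3m\kappa}$. Condition on $\{\bb_\tau\}$ and on the coins of the protocol. The input of agent 2 is then fixed, so $\bH$ is determined by the transcript and takes at most $2^{B+1}$ values. Thus \eqref{eq:corr} has probability at most $2^{B+1-c_3m\kappa}$.

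\emph{Step 4: reduction from disjointness.} Suppose that $B\le c_3m\kappa/2$. By Steps 1--3 and Lemmas~\ref{lem:key} and~\ref{lem:dich}, $\tau^\star$ is on a shortlist with probability at least $2/3-o(1)$. Given any two sets with at most one common element, the agents can build the instance, run the protocol for at most $B$ bits, and compare their shortlists with each other's sets using $O(\log K)$ further bits. They report an intersection only if they find a common label. Two independent runs have error probability below $1/3$, so (f1) gives $B=\Omega(K)$. In either case,
\begin{equation*}
B=\Omega(\min\{m\kappa,m^2\})=\Omega(m^2/\log m)=\Omega(T^2/\log^3T).
\end{equation*}

For Theorem~\ref{th:fact}, use $K$ labels and the same construction with $\bw_\tau:=\bb_\tau$. Thus $m=T$, $\cT_1=\cT_2=\cB$, and $\cZ=\emptyset$. The proofs of Lemmas~\ref{lem:struct} and~\ref{lem:dich} apply unchanged. Since $\mathrm{rank}(\bW)\le\rho\le\kappa$, alternative \eqref{eq:tail} is impossible. So $\tau^\star$ is on a shortlist with probability at least $2/3-o(1)$, and the reduction in Step 4 gives $B=\Omega(K)$.\hfill$\blacksquare$

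\medskip
\noindent\emph{\textbf{D. Proof of Theorem \ref{th:upper}.}}
The optimality conditions of \eqref{eq:local} read
\begin{equation}\label{eq:kkt}
-\bD_n\in\partial f_n(\bX_n),\qquad\|\bD_n\|\le1,\qquad\langle\bD_n,\bX_n-\bZ_n\rangle=\|\bX_n-\bZ_n\|_* .
\end{equation}
The rounding ensures that $\bD_n'\bD_n\preceq\bH_n\preceq\bD_n'\bD_n+(\varepsilon/N)\bI\preceq2\bI$. Each entry of $\bS$ therefore takes $O(\nu)$ bits, which gives the communication bound.

\emph{Step 1: the cost of one sweep.} Within a sweep, let $\bTh_{n-1}$ be the logarithm of the weight used by agent $n$, with $\bTh_n=\bTh_{n-1}+\eta\bH_n$ for $n=1,\ldots,N$. Put $\bB_n:=\exp(\bTh_n/2)$ and $\bC_n:=\bD_n\bB_{n-1}$, so that $\bZ_n=\bC_n\bB_{n-1}$. Define
\begin{equation*}
v:=\|\bB_0\|_F^2,\quad u:=\|\bB_N\|_F^2,\quad q:=\sum_n\|\bC_n\|_F^2,\quad
d:=\sum_n\big[f_n(\bX_n)+\langle\bD_n,\bX_n\rangle\big].
\end{equation*}
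The traces $\|\bB_n\|_F^2$ are nondecreasing in $n$. The value of \eqref{eq:local} lies between $\|\bC_n\|_F^2/2$ and $J_n$, so $q\le2N\bar J$. By \eqref{eq:kkt}, $d-q=\sum_n[f_n(\bX_n)+\|\bX_n-\bZ_n\|_*]\ge0$. With $\bZ$ stacking the $\bZ_n$, it follows that
\begin{equation}\label{eq:sweep}
\sum_nf_n(\bX_n)+\|\bX\|_*\le d-q+\|\bZ\|_* .
\end{equation}
The Golden--Thompson inequality and $\exp(\eta\bH_n)\preceq\bI+\eta(1+2\eta)\bH_n$ give
\begin{equation}\label{eq:growth}
u-v\le\eta(1+2\eta)(q+\varepsilon u).
\end{equation}

\emph{Step 2: averaging over sweeps.} Let $\bar u$, $\bar q$, $\bar d$, and $\bar\bD$ be the averages over the sweeps, where $\bD$ stacks the $\bD_n$. The first sweep has $v=\bar J$, and each later one has $v$ equal to $e^{-\eta}$ times the preceding $u$. Sum \eqref{eq:growth}, and use $\eta k_{\max}\ge\nu/\varepsilon$ and $\bar J\le2J^\star$, to obtain
\begin{equation}\label{eq:ubar}
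\bar u\le(1+O(\varepsilon))\bar q+O(\varepsilon)J^\star .
\end{equation}
In particular, the last $u$ is at most $k_{\max}\bar u=O(k_{\max}N\bar J)$. By [S1], the final $\bS$ then obeys $\eta\|\bS\|\le\eta k_{\max}+O(\nu)$. This has two consequences:
\begin{equation}\label{eq:two}
\|\bTh_N-\bTh_0\|=O(\nu/\varepsilon)\ \text{ in every sweep},\qquad
\|\bar\bD\|^2\le\|\bS\|/k_{\max}\le1+O(\varepsilon).
\end{equation}
The subgradient relation in \eqref{eq:kkt} gives $d\le\sum_nf_n(\hat\bX_n)+\langle\bD,\hat\bX\rangle$. Hence
\begin{equation}\label{eq:dbar}
\bar q\le\bar d\le(1+O(\varepsilon))J^\star .
\end{equation}

\emph{Step 3: the drift of the weight within a sweep.} For symmetric $\bTh$ and $\bH\succeq\mathbf 0$,
\begin{equation}\label{eq:drift}
\|e^{(\bTh+\bH)/2}-e^{\bTh/2}\|_F^2\le\tfrac14\langle e^{\bTh+\bH}-e^{\bTh},\bH\rangle
\le\tfrac14(1+\|\bH\|)\big(\tr\,e^{\bTh+\bH}-\tr\,e^{\bTh}\big).
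\end{equation}
The first inequality follows from $(e^{x/2}-e^{y/2})^2\le\frac14(e^x-e^y)(x-y)$ upon expanding in the two eigenbases. For the second, the Golden--Thompson inequality gives
\begin{equation*}
\tr\,e^{\bTh+\bH}-\tr\,e^{\bTh}\ge\langle e^{\bTh+\bH},\bI-e^{-\bH}\rangle\ge\langle e^{\bTh+\bH},\bH\rangle/(1+\|\bH\|).
\end{equation*}
Write $\bB_{n-1}-\bB_0$ as a sum of increments over dyadic intervals, with at most one interval of each length. There are $O(\nu)$ lengths. Intervals of one length are disjoint, so by \eqref{eq:two} and \eqref{eq:drift} the squared Frobenius norms of their increments sum to at most $V:=O(\nu/\varepsilon)(u-v)$. Group the agents according to the interval of that length which they use. The inequality $\|\bC\bB\|_*\le\|\bC\|_F\|\bB\|_F$ and Cauchy--Schwarz then bound the contribution of that length to $\|\bZ\|_*$ by $\sqrt{qV}$. With \eqref{eq:growth} and $\eta=(\varepsilon/\nu)^3$,
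\begin{equation*}
\|\bZ\|_*\le\sqrt{qv}+O(\nu)\sqrt{qV}\le\big(\tfrac12+O(\varepsilon)\big)(q+u).
\end{equation*}
Insert this in \eqref{eq:sweep}, average over the sweeps, and apply \eqref{eq:ubar} and \eqref{eq:dbar}. The average cost is at most $(1+O(\varepsilon))J^\star$. By convexity of (P1), so is the cost of the averaged output.\hfill$\blacksquare$

\end{document}
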